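\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\STL}{\mathrm{STL}}

\begin{document}

\title{Deep Safe Multi-Task Learning without Majorizing Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Yue, Ye, Zhang, Liang, and Tsang showed that their Deep Safe Multi-Task Learning (DSMTL) model generalizes no worse than single-task learning, up to an explicit error term. Their proof uses Maurer's chain rule for Gaussian averages, and through it generic chaining and Talagrand's majorizing measure theorem. In this paper, we give an elementary proof of the same bounds, under the same assumptions and with explicit constants. The main step takes about half a page: a Gaussian shift and the Cauchy--Schwarz inequality show that a certain finite exponential moment $A$ satisfies $A\le\sqrt{\kappa A}$, and hence $A\le\kappa$. The only results quoted in the proof are symmetrization, Rademacher contraction, and the bounded differences inequality. The main step also yields Maurer's chain rule, with constants $29$ and $4$.
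\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{ulti-Task} Learning (MTL) \cite{caruana} trains several predictors together so that each can profit from the data of the others. Sharing can also hurt, and a task may end up with a larger risk than under Single-Task Learning (STL). Yue et al.\ \cite{yue} designed the DSMTL model to prevent this. Their main theoretical result is that the model is \emph{probably safe}, both task by task \cite[Theorem 2]{yue} and on average \cite[Theorem 4]{yue}. They also bound its excess risk \cite[Theorem 5]{yue}.

Although the model is simple, the proof of these guarantees depends on deep results. A predictor composes an encoder with a decoder, and the bounds charge for the two separately, with no logarithmic loss. This separation comes from Maurer's chain rule \cite{maurer}, whose proof combines Gaussian concentration, generic chaining, and the majorizing measure theorem \cite{talagrand}. Maurer asked whether majorizing measures can be avoided and the constants reduced.

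In this paper, we prove the separation directly. Instead of constructing partitions or measures on the set of encodings, we penalize the supremum at a scale $s$ and look at its exponential moment. Adding Gaussian noise to a point and projecting it back onto the set bounds the moment at scale $s$ by a multiple of the square root of the moment at scale $2s$. Taking the supremum over $s$ on both sides finishes the argument.

The paper contains three results.
\begin{itemize}
\item We prove from first principles the comparison inequality that holds the whole difficulty of the problem (Theorem \ref{thm:comp}).
\item We deduce the three guarantees of \cite{yue} at full strength, with explicit constants (Theorems \ref{thm:il}--\ref{thm:excess}).
\item We obtain Maurer's chain rule without majorizing measures, which also covers vector-valued decoders (Appendix \ref{app:ext}).
\end{itemize}

\section{Related Work}

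Composite classes have been analyzed in several ways. Maurer \cite{maurer} proves the chain rule, and Maurer et al.\ \cite{mpr} apply it to representation learning. The analysis in \cite{yue} follows that application. Tripuraneni et al.\ \cite{tjj} give a chain rule with a different decoder term and a logarithmic factor, and Chu and Raginsky \cite{chu} give one for Bernoulli processes. We keep Maurer's idea of maximizing over the decoder first and viewing the result as a process indexed by the encodings. Theorem \ref{thm:comp} is an exponential-moment form of the inequality that he derives from majorizing measures. Its case $\kappa=1$ is Talagrand's subgaussian comparison theorem.

The probability theory behind the chain rule has recently become simpler. Liu \cite{liu}, in an argument also presented by van Handel \cite{vh25}, uses tensorization to reduce the comparison theorem to the Dudley--Fernique theorem for stationary processes. Zadik \cite{zadik} proves the majorizing measure theorem from an identity for least squares, the I-MMSE formula, a rate-distortion integral, and minimax duality. Pathak and Zhivotovskiy \cite{pz2} extend this approach beyond Gaussian noise. Khribch and Ch\'erief-Abdellatif \cite{kc} use Bayes risks, mutual information, and optimal transport to prove the comparison theorem for centered processes with constant $2e$, which is better than the constant $20$ below. They also report a note of Zhivotovskiy based on projection integrals and testing, which we know only through their description.

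Two ingredients of our main step are borrowed. The penalized width $\varphi_s$ and its relation to the error of least squares come from Zadik \cite[Proposition 2.3]{zadik} and Pathak and Zhivotovskiy \cite[Theorem 2.2]{pz1}. We need only a one-line inequality in place of their identities. Paying for each scale by the change in a penalized functional is also the idea of van Handel's interpolation method \cite{vh18}. The second ingredient, a Gaussian shift followed by Jensen's inequality, is the change of measure used in PAC-Bayesian bounds. Changes of measure have been combined with chaining in \cite{ab,aav}, and with chains built from Gaussian noise in \cite{ztl}.

What appears to be new is the self-bounding inequality that joins these ingredients. It compares only two scales. Unlike the arguments above, it needs no chaining functional, prior, mutual information, duality, or tensorization, and no sum or integral over scales. It also carries the factor $\kappa$, which produces the decoder term of the bounds, at no extra cost.

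\section{Definitions}

There are $m$ tasks. Task $t$ has $n$ samples $(\mathbf{x}_t^i,\mathbf{y}_t^i)$ drawn from a distribution $\mu_t$, and all $mn$ samples are independent. We write $\mathbf{X}_t=(\mathbf{x}_t^i)_{i\le n}$ and $\bar{\mathbf{X}}=(\mathbf{X}_t)_{t\le m}$. If a model $\theta$ has loss $\ell_t^\theta(\mathbf{x},\mathbf{y})$ on task $t$, its empirical and expected losses are
\[
L_t(\theta)=\frac1n\sum_{i=1}^n\ell_t^\theta(\mathbf{x}_t^i,\mathbf{y}_t^i),
\qquad
\mathcal{E}_t(\theta)=\E_{(\mathbf{x},\mathbf{y})\sim\mu_t}\,\ell_t^\theta(\mathbf{x},\mathbf{y}).
\]
Their averages over the tasks are $L(\theta)$ and $\mathcal{E}(\theta)$. A superscript $\STL$ marks these quantities for the single-task model.

\begin{definition}[Probable Safeness \cite{yue}]\label{def:safe}
A learned model $\hat\theta$ is \emph{probably individual safe} if, for each $t$ and $\delta\in(0,1)$, the inequality $\mathcal{E}_t(\hat\theta)+\epsilon_t\le\mathcal{E}_t^{\STL}+\rho_{n,t}$ has probability at least $1-\delta$, where $\epsilon_t\ge0$ and $\rho_{n,t}\to0$ as $n\to\infty$. It is \emph{probably average safe} if the same is true of the averages over the tasks.
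\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\gamma$ is a standard Gaussian vector, and $\sigma$ is a vector of independent uniform signs. Both vectors are independent of the data.

\begin{definition}[Gaussian Average]
For a nonempty bounded set $K\subset\R^d$, let $G(K)=\E\sup_{u\in K}\langle\gamma,u\rangle$.
\end{definition}

\begin{remark}\label{rem:G}
Directly from the definition, $G$ is monotone under inclusion, unchanged by taking convex hulls, and additive over Cartesian products.
\end{remark}

\section{DSMTL}

In this section, we recall the model of \cite{yue}.

\subsection{The Architecture}

Let $\mathcal{F}$ be a class of encoders $\mathcal{X}\to\R^q$ and $\mathcal{H}$ a class of decoders $\R^q\to\R$.\footnote{Decoders are real-valued in the proofs of \cite{yue} as well. Appendix \ref{app:ext} treats vector-valued decoders.} A model $\theta$ consists of a shared encoder $f_S\in\mathcal{F}$ and, for each task, an encoder $f_t\in\mathcal{F}$, a gate weight $\alpha_t\in[0,1]$, and a decoder $h_t\in\mathcal{H}$. Given loss functions $\mathcal{L}_t$, we set
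\[
\ell_t^\theta(\mathbf{x},\mathbf{y})=\mathcal{L}_t\Big(\mathbf{y},\,h_t\big(\alpha_tf_S(\mathbf{x})+(1-\alpha_t)f_t(\mathbf{x})\big)\Big).
\]
The single-task model $\theta^{\STL}$ may be any model with $\alpha_1=\dots=\alpha_m=0$, and it may depend on the data.

\subsection{DSMTL-IL and DSMTL-JL}

Individual learning (DSMTL-IL) first minimizes $L$ over $\{f_t,h_t\}$ with all $\alpha_t=0$. It then freezes these functions and minimizes $L$ over $f_S$ and $\{\alpha_t\}$. Joint learning (DSMTL-JL) minimizes $L$ over all of $\theta$ at once. As in \cite{yue}, minima are taken to be attained and suprema to be measurable.

\section{Analyses}

In this section, we state the guarantees. All proofs are in the appendix.

\subsection{Preliminary}

The following is Assumption 1 of \cite{yue}, with the constants named as in the proofs there.

\begin{assumption}\label{ass}
$(i)$ Each $\mathcal{L}_t$ has values in $[0,1]$ and is $1$-Lipschitz in the prediction. $(ii)$ $\|f(\mathbf{x})\|\le R$ for all $f\in\mathcal{F}$ and all $\mathbf{x}$. $(iii)$ Every $h\in\mathcal{H}$ is $M$-Lipschitz, where $M>0$. $(iv)$ The class $\mathcal{F}$ contains $0$, and every $h\in\mathcal{H}$ vanishes at $0$.
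\end{assumption}

The encoders are measured by the Gaussian averages of the sets\footnote{This is the definition of $\mathcal{F}(\bar{\mathbf{X}})$ in the appendix of \cite{yue}. The statement of Theorem 4 there can also be read as evaluating every encoder on every task. Our set is a coordinate projection of that one, so its Gaussian average is no larger, and our bounds cover both readings.}
\[
\mathcal{F}'(\mathbf{X}_t)=\{(f(\mathbf{x}_t^i))_{i\le n}:f\in\mathcal{F}\}\subset\R^{nq},
\qquad
\mathcal{F}(\bar{\mathbf{X}})=\{(f_t(\mathbf{x}_t^i))_{t,i}:f_1,\dots,f_m\in\mathcal{F}\}=\prod_{t=1}^m\mathcal{F}'(\mathbf{X}_t).
\]
The decoders are measured by
\[
Q=\sup_{u\ne w\in(\R^q)^n}\frac{1}{\|u-w\|}\,\E\sup_{h\in\mathcal{H}}\sum_{i=1}^n\gamma_i\big(h(u_i)-h(w_i)\big).
\]
We may assume $Q<\infty$, since the bounds are otherwise trivial. In all statements,
\[
C_1=116\,M,\qquad C_2=24\,R,\qquad \delta\in(0,1).
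\]

\subsection{Analysis on DSMTL-IL}

\begin{theorem}[cf.\ {\cite[Theorems 1 and 2]{yue}}]\label{thm:il}
Under Assumption \ref{ass}, let $\hat\theta$ be learned by DSMTL-IL or by DSMTL-JL, and fix a task $t$. Then $\epsilon_t=L_t^{\STL}-L_t(\hat\theta)$ is nonnegative and, with probability at least $1-\delta$,
\[
\mathcal{E}_t(\hat\theta)+\epsilon_t\le\mathcal{E}_t^{\STL}+\frac{C_1G(\mathcal{F}'(\mathbf{X}_t))}{n}+\frac{C_2Q}{\sqrt n}+\sqrt{\frac{18\ln(1/\delta)}{n}}.
\]
\end{theorem}

\subsection{Analysis on DSMTL-JL}

\begin{theorem}[cf.\ {\cite[Theorem 4]{yue}}]\label{thm:jl}
Under Assumption \ref{ass}, let $\hat\theta$ be learned by DSMTL-JL. Then $\epsilon=L^{\STL}-L(\hat\theta)$ is nonnegative and, with probability at least $1-\delta$,
\[
\mathcal{E}(\hat\theta)+\epsilon\le\mathcal{E}^{\STL}+\frac{C_1G(\mathcal{F}(\bar{\mathbf{X}}))}{mn}+\frac{C_2Q}{\sqrt n}+\sqrt{\frac{18\ln(1/\delta)}{mn}}.
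\]
\end{theorem}

\begin{theorem}[cf.\ {\cite[Theorem 5]{yue}}]\label{thm:excess}
Under Assumption \ref{ass}, let $\hat\theta$ be learned by DSMTL-JL and let $\mathcal{E}^*=\min_\theta\mathcal{E}(\theta)$. With probability at least $1-\delta$,
\[
\mathcal{E}(\hat\theta)-\mathcal{E}^*\le\frac{C_1G(\mathcal{F}(\bar{\mathbf{X}}))}{2mn}+\frac{C_2Q}{2\sqrt n}+\sqrt{\frac{8\ln(1/\delta)}{mn}}.
\]
\end{theorem}

\begin{remark}
In \cite{yue}, $C_1$ and $C_2$ are unspecified universal multiples of $M$ and $R$, and the confidence terms have $\ln(2/\delta)$ or $\ln(4/\delta)$ in place of $\ln(1/\delta)$. Thus the statements above imply the original ones. When $G(\mathcal{F}'(\mathbf{X}_t))=o(n)$ for each $t$ and $Q=o(\sqrt n)$, the error terms vanish and the model is safe in the sense of Definition \ref{def:safe}.
\end{remark}

\section{Conclusion}

In this paper, we proved the safeness and excess risk bounds for DSMTL by elementary means. One self-bounding inequality replaces both generic chaining and the majorizing measure theorem. For the real-valued decoders of \cite{yue}, Slepian's lemma and Gaussian concentration are not needed either. The constants were chosen to keep the proof short, and we do not know their best values.

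\appendices

\section{Proofs}

\subsection{A Comparison Inequality}

\begin{theorem}\label{thm:comp}
Let $K\subset\R^d$ be finite and let $\kappa\ge1$. Suppose that the random variables $(Z_u)_{u\in K}$ satisfy
\begin{equation}\label{eq:hyp}
\E\,e^{\lambda(Z_u-Z_w)}\le\kappa\,e^{\lambda^2\|u-w\|^2/2}\qquad\text{for all }u,w\in K\text{ and }\lambda>0.
\end{equation}
Then for every $w\in K$, with $r=\max_{u\in K}\|u-w\|$,
\[
\E\max_{u\in K}(Z_u-Z_w)\le20\,G(K)+4r\sqrt{\ln\kappa}.
\]
\end{theorem}

\begin{proof}
Take $\gamma$ independent of $Z$, and let $\E_\gamma$ average over $\gamma$ only. Let $\pi(y)$ be the point of $K$ nearest to $y$, with ties broken by a fixed order. For $s>0$ and $u,w\in K$, define
\begin{align*}
\varphi_s(u)&=\E_\gamma\max_{v\in K}\Big[\langle\gamma,v-u\rangle-\frac s2\|v-u\|^2\Big],\\
N_s(w)&=\max_{u\in K}\Big[Z_u-Z_w-4s\|u-w\|^2-20\varphi_s(u)\Big],
\qquad
A=\sup_{s>0,\;w\in K}\E\,e^{sN_s(w)}.
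\end{align*}
Taking $v=u$ shows $\varphi_s\ge0$, and dropping the penalty shows $\varphi_s\le G(K)$. Bounding the maximum of the exponentials by their sum, \eqref{eq:hyp} gives $A\le|K|\kappa<\infty$. We show that $A\le\sqrt{\kappa A}$. Fix $s$ and $w$, and for $v\in K$ put
\[
J(v)=\big(Z_v-Z_w-s\|v-w\|^2\big)+N_{2s}(v).
\]
The Cauchy--Schwarz inequality and \eqref{eq:hyp} with $\lambda=2s$ give
\begin{equation}\label{eq:cs}
\E\,e^{sJ(v)}\le\sqrt{\kappa A}\qquad\text{for every }v\in K.
\end{equation}

\emph{Projection.} Let $u\in K$ and $\hat u=\pi(u+\frac{\gamma}{2s})$. Completing the square shows that $\hat u$ attains the maximum in the definition of $\varphi_{2s}(u)$. Using it as a candidate in $\varphi_s(u)$, we get
\begin{equation}\label{eq:phi}
\varphi_s(u)\ge\varphi_{2s}(u)+\frac s2\,\E_\gamma\|\hat u-u\|^2.
\end{equation}
Next, use $u$ as a candidate in $N_{2s}(\hat u)$. Since $\|\hat u-w\|^2\le2\|u-w\|^2+2\|\hat u-u\|^2$,
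\[
J(\hat u)\ge Z_u-Z_w-2s\|u-w\|^2-10s\|\hat u-u\|^2-20\varphi_{2s}(u).
\]
Averaging over $\gamma$ and applying \eqref{eq:phi} gives
\begin{equation}\label{eq:J}
\E_\gamma J(\hat u)\ge Z_u-Z_w-2s\|u-w\|^2-20\varphi_s(u).
\end{equation}

\emph{Shift.} Let $\hat w=\pi(w+\frac{\gamma}{2s})$ and $a=2s(u-w)$. The substitution $\gamma\mapsto\gamma+a$ turns $\hat w$ into $\hat u$ and multiplies the Gaussian density by $e^{-\langle\gamma,a\rangle-\|a\|^2/2}$. By Jensen's inequality and \eqref{eq:J},
\begin{align*}
\E_\gamma\,e^{sJ(\hat w)}
&=\E_\gamma\,e^{sJ(\hat u)-\langle\gamma,a\rangle-\|a\|^2/2}
\ge\exp\big(s\,\E_\gamma J(\hat u)-2s^2\|u-w\|^2\big)\\
&\ge\exp\Big(s\big[Z_u-Z_w-4s\|u-w\|^2-20\varphi_s(u)\big]\Big).
\end{align*}
The left side does not depend on $u$, so $e^{sN_s(w)}\le\E_\gamma\,e^{sJ(\hat w)}$.

\emph{Conclusion.} The point $\hat w$ is independent of $Z$, so \eqref{eq:cs} yields $\E\,e^{sN_s(w)}\le\sqrt{\kappa A}$. As $s$ and $w$ were arbitrary, $A\le\sqrt{\kappa A}$, and hence $A\le\kappa$. Jensen's inequality now gives
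\[
\E\max_{u\in K}(Z_u-Z_w)\le20\,G(K)+4sr^2+\E N_s(w)\le20\,G(K)+4sr^2+\frac{\ln\kappa}{s}.
\]
Take the infimum over $s>0$.
\end{proof}

\begin{corollary}\label{cor}
Let $M>0$ and $b\ge0$, and replace \eqref{eq:hyp} by
\begin{equation}\label{eq:hyp2}
\E\,e^{\lambda(Z_u-Z_w)}\le\exp\Big(\lambda b\|u-w\|+\frac{\lambda^2M^2\|u-w\|^2}{2}\Big).
\end{equation}
Then $\E\max_{u\in K}(Z_u-Z_w)\le29\,M\,G(K)+4br$.
\end{corollary}

\begin{proof}
We have $\lambda b\|u-w\|\le b^2/(2M^2)+\lambda^2M^2\|u-w\|^2/2$. Thus $Z/(\sqrt2M)$ satisfies \eqref{eq:hyp} with $\ln\kappa=b^2/(2M^2)$. Apply Theorem \ref{thm:comp} and use $20\sqrt2<29$.
\end{proof}

\subsection{Generalization Bound for DSMTL}

We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Bounded differences} \cite[Theorem 6.2 and its proof]{blm}. Let $F$ be a function of independent variables that changes by at most $c_j$ when only the $j$th variable changes, and let $V=\sum_jc_j^2$. Then $\E\,e^{\lambda(F-\E F)}\le e^{\lambda^2V/8}$ for $\lambda>0$. Consequently, $F\le\E F+\sqrt{V\ln(1/\delta)/2}$ with probability at least $1-\delta$.

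\item[(F2)] \emph{Contraction} \cite[Lemma 26.9]{ssbd}. If $S\subset\R^n$ is bounded and $\psi_1,\dots,\psi_n:\R\to\R$ are $1$-Lipschitz, then $\E\sup_{a\in S}\sum_i\sigma_i\psi_i(a_i)\le\E\sup_{a\in S}\sum_i\sigma_ia_i$.

\item[(F3)] \emph{Symmetrization} \cite[Lemma 26.2]{ssbd}. For independent variables $\xi_j$, functions $\psi_j^\theta$ with values in $[0,1]$, and either sign,
\[
\E\sup_\theta\pm\sum_j\big(\E\psi_j^\theta(\xi_j)-\psi_j^\theta(\xi_j)\big)\le2\,\E\sup_\theta\sum_j\sigma_j\psi_j^\theta(\xi_j).
\]
Identical distributions are not needed, since the proof only exchanges each $\xi_j$ with an independent copy of itself.
\end{itemize}
We also use that, for every bounded $S\subset\R^n$,
\begin{equation}\label{eq:RG}
\E\sup_{a\in S}\langle\sigma,a\rangle\le\sqrt{\pi/2}\;G(S).
\end{equation}
This is Jensen's inequality, applied after writing $\gamma_i=\sigma_i|\gamma_i|$ with $\E|\gamma_i|=\sqrt{2/\pi}$.

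\begin{theorem}\label{thm:unif}
Under Assumption \ref{ass}, put
\[
D(\theta)=\mathcal{E}(\theta)-L(\theta),\qquad
B=\frac{29\,M\,G(\mathcal{F}(\bar{\mathbf{X}}))}{mn}+\frac{6RQ}{\sqrt n},
\]
and let $\theta^*$ be a model that does not depend on the data. Each of the following has probability at least $1-\delta$:
\begin{align}
D(\theta)-D(\theta')&\le4B+\sqrt{\frac{18\ln(1/\delta)}{mn}}\qquad\text{for all }\theta,\theta',\label{eq:u1}\\
D(\theta)-D(\theta^*)&\le2B+\sqrt{\frac{8\ln(1/\delta)}{mn}}\qquad\text{for all }\theta.\label{eq:u2}
\end{align}
\end{theorem}

\begin{proof}
Fix the sample. We first show that
\begin{equation}\label{eq:rad}
\mathcal{R}:=\frac1{mn}\,\E_\sigma\sup_\theta\sum_{t,i}\sigma_{t,i}\,\ell_t^\theta(\mathbf{x}_t^i,\mathbf{y}_t^i)\le B.
\end{equation}
For $u\in(\R^q)^n$, let $Z_u=\sup_{h\in\mathcal{H}}\sum_i\sigma_ih(u_i)$. By Assumption \ref{ass}, $Z_u$ is finite and $Z_0=0$. Moreover,
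\[
Z_u-Z_w\le\sup_{h\in\mathcal{H}}\sum_i\sigma_i\big(h(u_i)-h(w_i)\big).
\]
By \eqref{eq:RG}, the right side has mean at most $\sqrt{\pi/2}\,Q\|u-w\|$. Flipping $\sigma_i$ changes it by at most $2M\|u_i-w_i\|$. Hence (F1) gives \eqref{eq:hyp2} with $b=\sqrt{\pi/2}\,Q\le\frac32Q$.

The vector of gated encodings of task $t$ lies in $K_t=\operatorname{conv}\mathcal{F}'(\mathbf{X}_t)$. This set contains $0$, and its points have norm at most $R\sqrt n$. Since $\sigma$ takes finitely many values, $\E\sup_{u\in K_t}Z_u$ is the supremum of $\E\max_{u\in K}Z_u$ over finite sets $K\subset K_t$ containing $0$. Therefore (F2), Corollary \ref{cor} with $w=0$, and Remark \ref{rem:G} give
\begin{equation}\label{eq:task}
\E_\sigma\sup_\theta\sum_i\sigma_i\,\ell_t^\theta(\mathbf{x}_t^i,\mathbf{y}_t^i)\le\E\sup_{u\in K_t}Z_u\le29\,M\,G(\mathcal{F}'(\mathbf{X}_t))+6RQ\sqrt n.
\end{equation}
The supremum of a sum is at most the sum of the suprema, and $\sum_tG(\mathcal{F}'(\mathbf{X}_t))=G(\mathcal{F}(\bar{\mathbf{X}}))$. Summing \eqref{eq:task} over $t$ thus proves \eqref{eq:rad}.

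Now let the sample be random, and consider
\[
\Psi_1=\sup_\theta D(\theta)+\sup_\theta\big(-D(\theta)\big)-4\mathcal{R},
\qquad
\Psi_2=\sup_\theta D(\theta)-D(\theta^*)-2\mathcal{R}.
\]
Both have nonpositive mean, by (F3) and $\E D(\theta^*)=0$. Replacing one sample changes $\mathcal{R}$ and each $D(\theta)$ by at most $1/(mn)$. It therefore changes $\Psi_1$ by at most $6/(mn)$ and $\Psi_2$ by at most $4/(mn)$. Apply (F1) with $V=36/(mn)$ and $V=16/(mn)$, respectively, and use \eqref{eq:rad}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:il}}

\begin{proof}
The parameters $(f_t,h_t,\alpha_t)$ affect task $t$ only. For DSMTL-IL, resetting $\alpha_t$ to $0$ cannot lower the second-stage objective. Hence $L_t(\hat\theta)$ is at most the first-stage loss on task $t$, which is at most $L_t^{\STL}$. For DSMTL-JL, replacing $(f_t,h_t,\alpha_t)$ by their values in $\theta^{\STL}$ cannot lower the objective. In both cases $\epsilon_t\ge0$.

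Now apply \eqref{eq:u1} to task $t$ alone, so that $m=1$, with $\theta=\hat\theta$ and $\theta'=\theta^{\STL}$. Its left side equals $\mathcal{E}_t(\hat\theta)+\epsilon_t-\mathcal{E}_t^{\STL}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jl}}

\begin{proof}
Since $\hat\theta$ minimizes $L$, we have $\epsilon\ge0$. Apply \eqref{eq:u1} to $D(\hat\theta)-D(\theta^{\STL})=\mathcal{E}(\hat\theta)+\epsilon-\mathcal{E}^{\STL}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:excess}}

\begin{proof}
Let $\theta^*$ minimize $\mathcal{E}$. Since $L(\hat\theta)\le L(\theta^*)$, we have $\mathcal{E}(\hat\theta)-\mathcal{E}^*\le D(\hat\theta)-D(\theta^*)$. Apply \eqref{eq:u2}.
\end{proof}

\section{The Chain Rule and Vector-Valued Decoders}\label{app:ext}

Nothing above depends on this appendix. Here we use two more standard facts. Gaussian concentration \cite[Theorem 5.5]{blm} states that $\E\,e^{\lambda(F(\gamma)-\E F(\gamma))}\le e^{\lambda^2c^2/2}$ when $F$ is $c$-Lipschitz. The Sudakov--Fernique inequality \cite[Chapter 13]{blm} implies that the image of a bounded set $S$ under a $1$-Lipschitz map has Gaussian average at most $G(S)$.

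\begin{corollary}[Maurer's Chain Rule]\label{cor:chain}
Let $K\subset\R^d$ be bounded and $w_0\in K$. Let $\Phi$ be a class of $M$-Lipschitz maps $K\to\R^k$ such that $\Phi(w_0)=\{\phi(w_0):\phi\in\Phi\}$ is bounded. Suppose that $b\ge0$ and $G(\{\phi(u)-\phi(w):\phi\in\Phi\})\le b\|u-w\|$ for all $u,w\in K$. Then
\[
G(\{\phi(u):\phi\in\Phi,\,u\in K\})\le29\,M\,G(K)+4b\sup_{u\in K}\|u-w_0\|+G(\Phi(w_0)).
\]
\end{corollary}

\begin{proof}
By separability and monotone convergence, we may take $K$ finite. Let $Z_u=\sup_\phi\langle\gamma,\phi(u)\rangle$. Then $Z_u-Z_w\le\sup_\phi\langle\gamma,\phi(u)-\phi(w)\rangle$. The right side is an $M\|u-w\|$-Lipschitz function of $\gamma$ with mean at most $b\|u-w\|$. Gaussian concentration gives \eqref{eq:hyp2}, and Corollary \ref{cor} applies.
\end{proof}

\begin{remark}
Suppose that the decoders have values in $\R^p$, and define $Q$ with the inner products $\langle\gamma_i,h(u_i)-h(w_i)\rangle$, where $\gamma_i\in\R^p$. By \eqref{eq:RG} and the Sudakov--Fernique inequality, the left side of \eqref{eq:task} is at most $\sqrt{\pi/2}\;G(\{(h(u_i))_{i\le n}:h\in\mathcal{H},\,u\in K_t\})$. Corollary \ref{cor:chain} with $w_0=0$ and $b=Q$ bounds this by $37\,M\,G(\mathcal{F}'(\mathbf{X}_t))+6RQ\sqrt n$. The rest of the argument is unchanged, so Theorems \ref{thm:il}--\ref{thm:excess} hold for every $p$ with $C_1=148\,M$ and $C_2=24\,R$.
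\end{remark}

\end{document}
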